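# How Far MEG–fMRI Fusion Can Zoom: The Exact Limit for Generic Low-Rank Activity

Claude

*Autonomous unpublished manuscript*

## Abstract

How finely in time can the activity of every fMRI voxel be resolved by adding MEG? We answer this question for generic low-rank activity in the BRAINZOOM model of Fu et al., where MEG is linear in the activity and fMRI is a subsampled blur of its square. Suppose the rank $r$ exceeds the number $m$ of sensors, and each fMRI frame spans $q$ time samples. Assume at least $2r-1$ frames and $3r^2/2$ voxels, a full-rank lead field that sees every voxel, and a known causal hemodynamic response satisfying a nondegeneracy condition, which the Gamma response meets. Then noiseless data determine almost every such activity, outside its last frame, *if and only if $q\le (r+m)/2$*. If fMRI were linear, the limit would be $q=1$.

Up to the limit, recovery is locally Lipschitz stable, and each voxel's time course is determined up to scale even when the lead field is unknown. Given $r(r+1)/2$ frames and order $r^4$ voxels, an algebraic algorithm attains the limit in polynomially many exact arithmetic operations, up to one sign per voxel. The signs can also be found in polynomial time if neighboring voxels are positively correlated or, with high probability, if the spatial factor is Gaussian.

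## 1 Introduction

Magnetoencephalography (MEG) follows the brain quickly through few sensors. Functional MRI (fMRI) follows it slowly through many voxels. Fu et al. [1] proposed to fuse the two into one image with the sampling rate of the first and the voxels of the second. Their algorithm, BRAINZOOM, converges to a stationary point of a nonconvex objective and performs well in simulation. Their work leaves open whether the data determine the image at all, and how large a zoom factor is possible.

There is a reason for pessimism. If both modalities are linear, a low-rank prior fails as soon as the rank exceeds the number of sensors, because some spatial pattern is then invisible to MEG and its fast dynamics are averaged away by fMRI. But the fMRI model of [1] *squares* the activity before averaging, which that paper treats as an obstacle to optimization.

We show that the square is what makes zooming possible beyond the sensor count. It records the product of every pair of latent time courses, so visible sources act as references for hidden ones, and hidden sources act as references for each other. Under the assumptions of Section 3.1, the contributions are:

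- **Exact Limit:** For generic activity of rank $r>m$, all frames but the last are identifiable exactly when $2q\le r+m$. Each extra sensor, and each extra unit of rank, buys half a time sample per frame.
- **Efficient Algorithm:** With $r(r+1)/2$ frames and $\binom{r+3}{4}$ voxels, FRAMEPEEL reaches this limit in polynomial time in exact arithmetic, up to one sign per voxel. We give two settings in which the signs are also tractable.
- **Robustness:** Up to the limit, sufficiently small noise causes proportionally small error, with signal-dependent constants. The lead field is needed only to fix one scalar per voxel.

| Property | BRAINZOOM [1] | Linear low-rank fusion [3] | This paper |
|---|---|---|---|
| Squared fMRI model | ✓ | ✗ | ✓ |
| Guarantee of recovering the true image | ✗ | ✓ | ✓ |
| Guarantee for matrix rank above $m$ | ✗ | ✗ | ✓ |
| Matching impossibility result | ✗ | ✓ | ✓ |

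Table 1: What is proved for each approach, under its own assumptions.

## 2 Background and Related Work

**Fusion with Guarantees:** Coupled factorizations are widely used for EEG and fMRI [5]. Recovery theory is best developed in hyperspectral super-resolution, where both degradations are linear [2, 3, 4]. Prévost et al. [3, Theorem V.1] characterize recovery under a Tucker model, and their result contains the linear rank barrier described above. Other guarantees use tensor structure in the spatial patterns [2] or nonnegativity [4]. We assume neither. We know of no earlier recovery guarantee for the linear–quadratic model of [1].

**Quadratic Measurements:** Low-rank phase retrieval [6] uses fresh random measurement vectors for each column. Here one fixed blur acts after the square. Chen et al. [7] learn a smoothed quadratic map from its outputs on Gaussian inputs. Our spatial step also identifies an unknown quadratic map, but from finitely many exact outputs. Frame-wise covariances are known to resolve more sources than sensors when the sources are uncorrelated [8]. Our sources are deterministic, and we recover their individual samples.

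**Borrowed Tools:** The proofs use the $2r-1$ argument of real phase retrieval [9] and generic-point arguments from rigidity theory [10]. They also use the principle that one extra generic measurement removes a finite ambiguity (see [11]). The algorithm obtains tangent spaces from vanishing polynomials as in [12], and solves a Riccati equation through an invariant subspace [13]. It finds signs by lattice reduction as in [14, 15, 16].

## 3 Proposed Method

We first fix the model and the meaning of recovery. We then derive the algorithm and state the guarantees.

### 3.1 Notations & Modeling Assumptions

There are $n$ voxels, $m$ sensors and $k$ frames of $q$ ticks each. The activity is $Z\in\mathbb R^{n\times kq}$, and we observe

$$X=AZ,\qquad Y=\sigma|Z|^2B. \tag{3.1}$$

Here $|Z|^2$ is the entrywise square and $\sigma>0$ is unknown. The lead field $A\in\mathbb R^{m\times n}$ and the hemodynamic matrix $B\in\mathbb R^{kq\times k}$ are called $T_t$ and $T_s$ in [1].

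Split $Z=[Z_1,\dots,Z_k]$ into blocks of $q$ ticks, and likewise for other matrices indexed by time. Put $Z_{<k}=[Z_1,\dots,Z_{k-1}]$. Let $D_{ij}$ be the $q\times q$ diagonal matrix of the weights with which block $i$ enters frame $j$. The prior is $Z=UV$ with $U\in\mathbb R^{n\times r}$ and $V\in\mathbb R^{r\times kq}$. "Almost every" refers to Lebesgue measure on $(U,V)$. We assume:

- **(H1)** $A$ has rank $m\ge1$ and no zero column.
- **(H2)** $D_{ij}=0$ for $j<i$. The diagonals of $D_{ii}$ and $D_{i,i+1}$ are positive, and $\Lambda_i=D_{ii}^{-1}D_{i,i+1}$ has distinct diagonal entries.
- **(H3)** $r\ge2$, $k\ge 2r-1$ and $n\ge 3r^2/2$.

Neither $A$ nor $B$ is assumed generic. Consider the Gamma response $f(t)\propto t^{\nu-1}e^{-t/\tau}$, $t>0$, used in [1], with any $\nu>1$. Let tick $t$ enter frame $j$ with weight $f(jq+1-t)$. Then (H2) holds because $f(t+q)/f(t)$ is strictly decreasing.

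### 3.2 Problem formulation

An *exact fit* is a pair $(Z',\sigma')$ with $\operatorname{rank}Z'\le r$ and $\sigma'>0$ that produces the same $X$ and $Y$. Exact fits are the zero-cost solutions of the problem in [1] when its regularizer is replaced by a rank constraint. The last block is seen by a single frame and is in general ambiguous, so the target is $Z_{<k}$.

Let $u_\ell^T$ be row $\ell$ of $U$. Then

$$Y_{\ell j}=\sigma\,u_\ell^TG_j(V)u_\ell,\qquad G_j(V)=\sum_{i\le j}V_iD_{ij}V_i^T. \tag{3.2}$$

We will see that $Y$ reveals the matrices $G_j$ up to a change of basis.

Suppose $r>m$, and choose the basis so that MEG observes the first $m$ rows of $V$. The remaining $h=r-m$ rows contribute $hq$ unknowns per frame. Each $G_j$ supplies $hm+h(h+1)/2$ equations for them. The equations outnumber the unknowns exactly when $2q\le r+m$. We will prove that this count gives the true threshold, including the case of equality.

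### 3.3 Proposed method

Put $k_0=r(r+1)/2$. In this subsection assume also $k\ge k_0$ and $n\ge\binom{r+3}{4}$. We absorb $\sqrt\sigma$ into $V$, so that $UV=\sqrt\sigma Z$ and $X=CV$ with $C=AU/\sqrt\sigma$. Write $G_j=G_j(V)$ and $a\odot b=(ab^T+ba^T)/2$. The letter $\Sigma$ denotes a diagonal matrix of signs.

**Step 1: spatial patterns.** Let $y_\ell\in\mathbb R^{k_0}$ hold the first $k_0$ frames of voxel $\ell$. Then $y_\ell=\gamma(u_\ell u_\ell^T)$ for the unknown linear map $\gamma(Q)=(\operatorname{tr}G_jQ)_{j\le k_0}$.

Compute all quadratic forms that vanish on $y_1,\dots,y_n$. For $a\le r$, let $\mathcal T_a$ be the common kernel of their gradients at $y_a$. Decompose $y_{r+1}$ along the $k_0$ lines $\mathbb Ry_a$ and $\mathcal T_a\cap\mathcal T_b$, $a<b\le r$. In a suitable basis the components are $\gamma(e_a\odot e_a)$ and $\gamma(2e_a\odot e_b)$. This gives $\gamma$, hence every $u_\ell u_\ell^T$, hence $\Sigma U$ for an unknown $\Sigma$. Linear regression in (3.2) then gives all the $G_j$.

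**Step 2: alignment.** The products $CG_jC^T=\sum_iX_iD_{ij}X_i^T$ are known, and they determine $C$ up to a sign, which we absorb into $\Sigma$. If $r\le m$, set $V=C^+X$ and skip Step 3. Otherwise change the basis so that $C=[I_m\ 0]$.

**Step 3: peeling.** Suppose the blocks before block $i$ are known. Subtract their contributions from $G_i$ and $G_{i+1}$. Rename $V_iD_{ii}^{1/2}$ and $V_{i+1}D_{i+1,i+1}^{1/2}$ as $V_1$ and $V_2$, and put $\Lambda=\Lambda_i$. This leaves the *two-frame problem*: find $W_1$ from $X_1$, $X_2$ and

$$\bar G_1=V_1V_1^T,\qquad \bar G_2=V_1\Lambda V_1^T+V_2V_2^T,\qquad\text{where } V_j=\begin{bmatrix}X_j\\W_j\end{bmatrix}. \tag{3.3}$$

The product $W_1X_1^T$ is a block of $\bar G_1$. If $q\le m$ it determines $W_1$. So let $p=q-m\ge1$. The condition $2q\le r+m$ now reads $h\ge2p$. Define

$$W=[W_1\Lambda^{1/2},\ W_2],\qquad E=\begin{bmatrix}X_1\Lambda^{-1/2}&0\\X_1\Lambda^{1/2}&X_2\end{bmatrix}.$$

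Both $WE^T$ and $WW^T$ are read off from $\bar G_1,\bar G_2$. Let $N\in\mathbb R^{q\times p}$ and $O\in\mathbb R^{2q\times2p}$ be orthonormal bases of $\ker X_1$ and $\ker E$. Put

$$\Omega=WE^T(EE^T)^{-1},\qquad M=WO,\qquad P=W_1N.$$

Then $W=\Omega E+MO^T$. The matrix $\Omega$ is known, and so are

$$H:=MM^T=WW^T-\Omega EE^T\Omega^T,\qquad PP^T=W_1W_1^T-W_1X_1^T(X_1X_1^T)^{-1}X_1W_1^T .$$

It remains to find $P$. With $\Xi=\begin{bmatrix}\Lambda^{-1/2}N\\0\end{bmatrix}$ we have $P=W\Xi$, and therefore

$$P=K+M\Gamma,\qquad \Gamma=O^T\Xi,\qquad K=\Omega\Theta,\qquad \Theta=E\Xi=\begin{bmatrix}X_1\Lambda^{-1}N\\0\end{bmatrix}. \tag{3.4}$$

Choose $F\in\mathbb R^{h\times p}$ with $FF^T=PP^T$, so that $P=FR$ for an unknown orthogonal $R$. When $M$ has full column rank, $M^TH^+M=I$. Thus (3.4) yields a Riccati-type equation for $R$ with known coefficients:

$$(FR-K)^TH^+(FR-K)=S,\qquad S:=\Gamma^T\Gamma. \tag{3.5}$$

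Appendix A shows that, generically, it is solved by

$$\begin{aligned}
Q&\leftarrow[F,-K]^TH^+[F,-K]-\operatorname{diag}(0,S),\qquad J\leftarrow\operatorname{diag}(I_p,-I_p),\\
\chi(\lambda)&\leftarrow\text{the monic square root of }\det(\lambda I-JQ),\\
\{(Rb,b):b\in\mathbb R^p\}&\leftarrow\ker\chi(JQ),\\
W_1&\leftarrow W_1X_1^T(X_1X_1^T)^{-1}X_1+FRN^T .
\end{aligned}\tag{3.6}$$

Running this for $i=1,\dots,k-1$ produces $\hat Z=\sqrt\sigma\,\Sigma Z_{<k}$. We call Steps 1–3 FRAMEPEEL. They never use $A$.

**Step 4: signs and scale.** Find $\pm\Sigma$ by either method of Appendix C. The identity $A\Sigma\hat Z=\sqrt\sigma X_{<k}$ then fixes the global sign and $\sigma$.

### 3.4 Recovery Properties

**Theorem 1** *Assume (H1)–(H3) and fix $\sigma>0$.*

*1) Suppose $r\le m$ or $2q\le r+m$. For almost every $(U,V)$, every exact fit has $\sigma'=\sigma$ and $Z'_{<k}=Z_{<k}$.*

*2) Suppose $r>m$ and $2q>r+m$. For a nonempty open set of $(U,V)$, some exact fit differs from $Z$ already in the first block. If $2q\ge r+m+2$, then for almost every $(U,V)$ the exact fits contain a manifold of dimension at least $k(r-m)(2q-r-m-1)/2$.*

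**Theorem 2** *In case 1) of Theorem 1, the following hold for almost every $(U,V)$.*

*1) Let $\operatorname{rank}Z'\le r$. Suppose $X=A'Z'$ for some matrix $A'$, and $Y=D'|Z'|^2B$ for some positive diagonal $D'$. Then each row of $Z'_{<k}$ is a nonzero multiple of the corresponding row of $Z_{<k}$.*

*2) There are $c,\varepsilon_0>0$, depending on the instance, with the following property. If $\operatorname{rank}Z'\le r$, $\sigma'>0$ and $\|AZ'-X\|_F+\|\sigma'|Z'|^2B-Y\|_F\le\varepsilon\le\varepsilon_0$, then $\|Z'_{<k}-Z_{<k}\|_F\le c\varepsilon$.*

*3) If also $k\ge r(r+1)/2$ and $n\ge\binom{r+3}{4}$, FRAMEPEEL returns $\sqrt\sigma\,\Sigma Z_{<k}$ using $\operatorname{poly}(n,k,q)$ exact real operations, including square roots.*

*In 3), Step 4 recovers $Z_{<k}$ and $\sigma$ in polynomial time in either of two settings:*

*(a) A connected graph on the voxels is given, and adjacent rows of $Z_{<k}$ have positive inner product.*

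*(b) $U$ has independent standard Gaussian entries, $V$ is independent of $U$ and has a density, and real numbers can be rounded to integers. Success then has probability at least $1-\delta$. The extra time is polynomial in $n$ and $\log(1/(\kappa\delta))$, where $\kappa=\min_\ell|a_\ell|/\max_\ell|a_\ell|>0$ for a chosen vector $a$ in the row space of $A$.*

The proofs are in Appendices B and C.

**Remark.** Suppose instead that $Y=\sigma ZB$, with $r>m$, $q\ge2$ and $\operatorname{rank}U=r$. Take $0\ne w\in\ker AU$. Solving frame by frame gives a vector $c$ with $c^TB=0$ and nonzero first block. Then $Z+Uwc^T$ has rank at most $r$ and produces the same data. So the square raises the zoom limit from $1$ to $\lfloor(r+m)/2\rfloor$.

Fu et al. expected a low-rank prior to leave sign ambiguities in the entries that MEG does not sample. Theorem 1 shows that under (H1)–(H3), a rank constraint generically leaves none in $Z_{<k}$, up to the limit.

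## 4 Examples

We report no numerical experiments. The following are evaluations of the theorems for generic activity, assuming (H1) and (H2).

The simulation in [1] has $n=16384$, $k=60$, $q=5$ and $m=248$. Every rank $2\le r\le30$ is identifiable there. Now keep just *one* sensor that sees all voxels. Ranks $9\le r\le30$ remain identifiable, while ranks $2\le r\le8$ are not. Theorem 2 covers FRAMEPEEL for $r=9$ and $r=10$.

Next take a ten-minute scan with one frame per second, $n=150{,}000$ and $r=300$. With $248$ sensors the limit is $q=274$, or about $3.6$ ms. With $64$ sensors it is $q=182$, or about $5.5$ ms. A linear fMRI model would allow only $1$ s in both cases. This scan is long enough for identifiability, but not for our algorithmic guarantee.

## 5 Conclusions

Under (H1)–(H3), we have determined how far the model of [1] can zoom into generic low-rank activity.

- **Exact Limit:** For $r>m$, at most $\lfloor(r+m)/2\rfloor$ ticks per frame are identifiable, and this is attained.
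- **Efficient Algorithm:** With enough frames and voxels, the limit is reached by linear algebra, apart from one sign per voxel.
- **Robustness:** Recovery is locally stable and, up to voxel scales, does not need the lead field.

The results concern a rank constraint, not a nuclear-norm penalty. We do not bound the stability constants, which can be large for nearly degenerate time courses, and FRAMEPEEL is analyzed only on exact data. Quantitative noise bounds, and an efficient algorithm using $O(r)$ frames, remain open.

# Supplementary Materials

## A The two-frame problem

**Lemma 1** *Let $r>m\ge1$ and $2q\le r+m$. Let $\Lambda$ be positive diagonal with distinct entries. For almost every $(V_1,V_2)$, all real pairs with the same $X_1,X_2,\bar G_1,\bar G_2$ in (3.3) have the same $V_1$, and Step 3 computes it.*

*Proof.* If $q\le m$, then $X_1$ generically has full column rank, and $W_1X_1^T$ determines $W_1$. Let $q>m$. We show that the conditions

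$$\operatorname{rank}X_1=\operatorname{rank}X_2=m,\quad \operatorname{rank}M=2p,\quad \operatorname{rank}P=p,\quad \operatorname{rank}\chi(JQ)=p \tag{A.1}$$

imply the conclusion, and then that they hold almost everywhere.

*Uniqueness.* Any pair with the same data has the same $H$, $K$, $S$ and $PP^T$. Since $H$ has rank $2p$, its matrix $M'$ has full column rank. So its matrix $P'$ equals $FR'$ for an orthogonal solution $R'$ of (3.5).

Let $\mathcal L=\{(R'b,b):b\in\mathbb R^p\}$. The symmetric bilinear form $J$ vanishes on $\mathcal L$ by orthogonality, and $Q$ vanishes on it by (3.5). Thus $Q\mathcal L\subseteq\mathcal L^\perp=J\mathcal L$, and $\mathcal L$ is invariant under $JQ$.

The operator $JQ$ is self-adjoint for the form $J$, and this form pairs $\mathcal L$ perfectly with $\mathbb R^{2p}/\mathcal L$. So the operators induced on these two spaces are transposes of each other, and have the same characteristic polynomial. That polynomial is therefore the monic square root $\chi$ of $\det(\lambda I-JQ)$, which does not depend on $R'$.

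By Cayley–Hamilton, $\mathcal L\subseteq\ker\chi(JQ)$. Under (A.1) both spaces have dimension $p$. Hence $R'$ is unique and is found by (3.6).

*Choice of $X_1,X_2$.* Since $OO^T=I-E^T(EE^T)^{-1}E$, we have

$$S=N^T\Lambda^{-1}N-\Theta^T(EE^T)^{-1}\Theta. \tag{A.2}$$

The matrix $NSN^T$ is rational in $(X_1,X_2)$, and so is the discriminant of the characteristic polynomial of $S$. At $X_1=X_2=[I_m\ 0]$ we get $\Theta=0$, and $S$ is the trailing block of $\Lambda^{-1}$, which has distinct eigenvalues. So for almost every $(X_1,X_2)$, both matrices have rank $m$, $X_1$ has no zero column, and $S$ has distinct eigenvalues. Fix such a pair.

We claim that *no eigenvector of $S$ lies in $\ker\Theta$.* Suppose $Sd=\mu d$ and $\Theta d=0$ with $d\neq0$. By (3.4), $\Lambda^{-1}Nd\in\ker X_1$. By (A.2), $N^T\Lambda^{-1}Nd=\mu d$. Together these give $\Lambda^{-1}Nd=\mu Nd$. Since $\Lambda$ has distinct entries, $Nd$ is a nonzero multiple of a coordinate vector. It lies in $\ker X_1$, so $X_1$ has a zero column, a contradiction.

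*Choice of $W_1,W_2$.* The map $(W_1,W_2)\mapsto(\Omega,M)$ is a linear bijection. Changing $F$ only conjugates $JQ$, so take $F=P$. Where $M$ has full column rank, the entries of $\chi(JQ)$ are rational in $(\Omega,M)$, and its rank is at most $p$ by the argument above. It therefore suffices to exhibit one $(\Omega,M)$ satisfying (A.1).

Take $M=\begin{bmatrix}I_{2p}\\0\end{bmatrix}$, which is possible because $h\ge2p$. Take $\Omega=M\bar\Omega$, where $\bar\Omega$ maps the range of $\Theta$ injectively into the orthogonal complement of the range of $\Gamma$. This is possible because the first space has dimension at most $p$ and the second at least $p$.

Put $\Delta=(\bar\Omega\Theta)^T\bar\Omega\Theta$. By the claim, $d^T\Delta d>0$ for every eigenvector $d$ of $S$. In particular $P^TP=S+\Delta$ is positive definite. The quadratic form of $Q$ is

$$(a,b)\mapsto a^TSa-b^TSb+(a-b)^T\Delta(a-b).$$

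In the coordinates $(b,\,a-b)$, the operator $JQ$ is therefore

$$\begin{bmatrix}S&\Delta\\0&S\end{bmatrix}.$$

So $\chi$ is the characteristic polynomial of $S$. Pass to an orthonormal eigenbasis of $S$, with eigenvalues $\mu_1,\dots,\mu_p$. The diagonal blocks of $\chi(JQ)$ vanish. Entry $(i,j)$ of its upper right block is $\Delta_{ij}$ times the divided difference of $\chi$ at $\mu_i,\mu_j$. That block is $\operatorname{diag}(\chi'(\mu_i)\Delta_{ii})$, which is invertible. Thus (A.1) holds at this point, and Fubini's theorem finishes the proof. ∎

## B Proof of Theorem 1

We divide the proof into three propositions. For a tuple $G=(G_1,\dots,G_k)$ of complex symmetric matrices, put

$$\gamma_G(Q)=(\operatorname{tr}G_jQ)_{j\le k},\qquad \varphi_G(u)=\gamma_G(u\odot u).$$

We identify symmetric matrices with quadratic forms, so $a\odot b$ is a product of two linear forms. Consider two properties:

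- **(P1)** For $a,b\in\mathbb C^r$, $\gamma_G(a\odot b)=0$ only if $a=0$ or $b=0$.
- **(P2)** For all $a<b$, $\gamma_G$ is injective on the $(2r-1)$-dimensional space $e_a\odot\mathbb C^r+e_b\odot\mathbb C^r$.

Since $\varphi_G(u)-\varphi_G(u')=\gamma_G((u-u')\odot(u+u'))$, property (P1) implies

$$\varphi_G(u)=\varphi_G(u')\ \Longrightarrow\ u'=\pm u. \tag{B.1}$$

It also implies that $\varphi_G$ induces a closed embedding $\mathbb P^{r-1}\to\mathbb P^{k-1}$. Indeed, $\varphi_G(u)\ne0$ for $u\ne0$, and injectivity follows from (B.1) after rescaling. The differential is injective because $\gamma_G(u\odot w)=c\,\varphi_G(u)$ forces $w=cu$.

**Proposition 1** *Assume (H2) and (H3). For almost every $(U,V)$, the tuple $G=G(V)$ satisfies (P1), and the following holds. Any real $Z'$ of rank at most $r$ with $|Z'|^2B=|UV|^2B$ can be written $Z'=\Sigma UV'$ with $G(V')=G$.*

*Proof.* Let $\mathcal G$ be the complex Zariski closure of the set of tuples $G(V)$. It is irreducible and defined over the field $\mathbb K$ generated by the entries of $B$.

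*(i) Both properties hold generically on $\mathcal G$.* They are Zariski open; for (P1) this is because $\mathbb P^{r-1}\times\mathbb P^{r-1}$ is projective. Let each $V_j$ have a single nonzero column $v_j$, with $v_1,\dots,v_k$ general. By (H2), the $G_j$ are an invertible triangular combination of the $v_jv_j^T$.

If $\gamma_G(a\odot b)=0$, then $(v_j^Ta)(v_j^Tb)=0$ for all $j$. As $k\ge2r-1$, one of $a,b$ annihilates $r$ of the $v_j$, and so vanishes. This gives (P1). Evaluation at $2r-1$ general points is injective on any fixed $(2r-1)$-dimensional space of forms, which gives (P2).

*(ii) A dimension bound from $n-1$ voxels.* Define

$$\Phi:\mathcal G\times\mathbb C^{(n-1)\times r}\to\mathbb C^{(n-1)\times k},\qquad (G,(u_\ell))\mapsto(\varphi_G(u_\ell)).$$

We claim that its image has dimension at least

$$d_0=\dim\mathcal G+(n-1)r-r^2 .$$

Take a smooth point $G\in\mathcal G$ satisfying (P1) and (P2). By (H3), $n-1\ge r+3\binom r2$. So we can choose nonzero rows that include $u_a=e_a$ for $a\le r$, and $e_a+\lambda e_b$ for all $a<b$ and $\lambda\in\{1,2,3\}$.

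Let $(\delta G,(\delta u_\ell))$ lie in the kernel of the differential, with $\delta u_1=\dots=\delta u_r=0$. The rows $e_a$ give $\gamma_{\delta G}(e_a\odot e_a)=0$. The rows $e_a+\lambda e_b$ then give

$$\gamma_{\delta G}(e_a\odot e_b)=\gamma_G\big((e_a+\lambda e_b)\odot x_\lambda\big),\qquad\lambda=1,2,3,$$

for some vectors $x_\lambda$. By (P2), the three forms $(e_a+\lambda e_b)\odot x_\lambda$ coincide. A quadratic form divisible by three pairwise nonproportional linear forms is zero. Hence $\delta G=0$, and (P1) gives $\delta u_\ell=0$ for all $\ell$. So the whole kernel has dimension at most $r^2$, which proves the claim.

*(iii) The remaining voxel.* Almost every $(U,V)$ has entries that are algebraically independent over $\mathbb K$. Fix such a pair. Then $G=G(V)$ is a generic point of $\mathcal G$ and satisfies (P1).

Write $Z'=U'V'$ with $U'$ real of rank $r$, and put $G'=G(V')$. Change basis so that some $r$ rows of $U'$ form the identity, and relabel the voxels so that row $n$ is not among them. Let a superscript minus denote deletion of row $n$, and put $Y=|UV|^2B$.

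By (ii), $\mathbb K(Y^-)$ has transcendence degree at least $d_0$ over $\mathbb K$. It is contained in $\mathbb K(G',U'^-)$, whose transcendence degree is at most $d_0$, because $G'\in\mathcal G$ and $r^2$ entries of $U'^-$ are fixed. So equality holds throughout. It follows that $G'$ is a generic point of $\mathcal G$, and so satisfies (P1). It also follows that $G'$ is algebraic over $\mathbb K(Y^-)\subseteq\mathbb K(U^-,V)$.

Consequently the entries of $u_n$ are algebraically independent over $\mathbb K(G,G')$. The ideal of the image of $\varphi_{G'}$ is generated by polynomials $f$ over this field. Each satisfies

$$f(\varphi_G(u_n))=f(\varphi_{G'}(u'_n))=0,$$

so $f\circ\varphi_G$ vanishes identically. The projective image of $\varphi_G$ thus lies in that of $\varphi_{G'}$. Both are embedded copies of $\mathbb P^{r-1}$, so they are equal.

Every automorphism of $\mathbb P^{r-1}$ is linear. Hence $\varphi_G(u)$ is proportional to $\varphi_{G'}(gu)$ for some $g\in GL_r(\mathbb C)$. The ratio is a regular function on $\mathbb P^{r-1}$, so it is constant, and we rescale $g$ to make it $1$. Then $G_j=g^TG'_jg$, and (B.1) gives $u'_\ell=\pm gu_\ell$ for every $\ell$. Since the $u_\ell$ span $\mathbb R^r$, the matrix $g$ is real. Thus $Z'=\Sigma U(g^TV')$ and $G(g^TV')=G$. ∎

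**Proposition 2** *Part 1) of Theorem 1 and part 1) of Theorem 2 hold.*

*Proof.* After rescaling $Y$ we may take $\sigma=1$. Let $Z',A',D'$ be as in Theorem 2. Proposition 1 gives $D'^{1/2}Z'=\Sigma UV'$ with $G(V')=G(V)=G$. Put

$$C=AU,\qquad C'=A'D'^{-1/2}\Sigma U .$$

Then $CV=X=C'V'$, and so

$$CG_jC^T=\sum_iX_iD_{ij}X_i^T=C'G_jC'^T\quad\text{for all }j.$$

By (B.1), $C'^T\xi=\pm C^T\xi$ for every $\xi\in\mathbb R^m$. A real vector space is not a union of two proper subspaces, so $C'=\pm C$. Replacing $(\Sigma,V')$ by $(-\Sigma,-V')$ if necessary, we have $C'=C$.

Generically $C$ has rank $\min(r,m)$. If $r\le m$, then $V'=V$. Otherwise change the basis, in a way depending only on $U$, so that $C=[I_m\ 0]$. This preserves null sets of $V$. Now $V$ and $V'$ share their first $m$ rows and all the $G_j$. Applying Lemma 1 for $i=1,\dots,k-1$, as in Step 3, gives $V'_{<k}=V_{<k}$. In both cases

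$$D'^{1/2}Z'_{<k}=\Sigma Z_{<k},$$

which is part 1) of Theorem 2.

For an exact fit, $A'=A$ and $D'=\sigma'I$, so $C'=C$ reads

$$A\Sigma U=\sqrt{\sigma'}\,AU .$$

Suppose $\Sigma\ne\pm I$. As $A$ has no zero column, $A\Sigma$ and $A$ are linearly independent. This is witnessed by two of their entries, and hence by at most two columns. Since $r\ge2$, some $U$ made of coordinate vectors makes $A\Sigma U$ and $AU$ linearly independent, and then almost every $U$ does. There are finitely many $\Sigma$, so generically $\Sigma=\pm I$. Positivity of $\sqrt{\sigma'}$ forces $\Sigma=I$ and $\sigma'=1$. ∎

**Proposition 3** *Part 2) of Theorem 1 holds.*

*Proof.* Take $U$ of rank $r$ with $AU$ of rank $m$. Choose a basis with $AU=[I_m\ 0]$; locally this can be done continuously in $U$. Write $V_i=\begin{bmatrix}X_i\\W_i\end{bmatrix}$. If $V'$ has the same $X$ and the same $G_j$ as $V$, then $(UV',\sigma)$ is an exact fit. The map $V'\mapsto UV'$ is injective, block by block.

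Use superscripts $xx$, $wx$, $ww$ for the blocks of $G_j$. The blocks $G_j^{xx}$ are functions of $X$. For fixed $X$, the polynomial map $(W_i)\mapsto(G_j^{wx},G_j^{ww})$ has $khq$ inputs and $k(hm+h(h+1)/2)$ outputs. Its rank is locally constant at almost every point. The constant rank theorem gives a fiber of dimension at least $kh(2q-r-m-1)/2$, as claimed.

It remains to construct the open set. With $p=q-m$, the hypothesis says $1\le h\le2p-1$. Take general matrices $P_i\in\mathbb R^{h\times p}$, and define $V^\pm$ by

$$X_i=[I_m\ \ 0],\qquad W_i=\pm[0\ \ P_i].$$

Both points have $G_j^{wx}=0$ and the same data, but different first blocks. Near either point, the data are equivalent to

$$\mathcal D(V)=\Big(X,\ (G_j^{wx})_{j\le k},\ H_1,\ (G_j^{ww})_{2\le j\le k}\Big),$$

where $H_1$ is the Schur complement of $G_1^{xx}$ in $G_1$. There $H_1$ lies in the manifold of positive semidefinite matrices of rank $\min(h,p)$, and the other components lie in vector spaces. We show that $\mathcal D$ is a submersion into this product at $V^+$. The same proof applies at $V^-$.

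Since $X$ is itself a component, we may set $\delta X=0$. Then $\delta G_j^{wx}$ depends only on the first $m$ columns of the $\delta W_i$, through an invertible triangular system. The variations $\delta H_1=\delta G_1^{ww}$ and $\delta G_j^{ww}$ depend only on the last $p$ columns, $\delta P_i$.

Rescale the columns of each $P_i$ to absorb its weights in frame $i$. Let $\bar\Lambda_i$ be the trailing $p\times p$ block of $\Lambda_i$. Every tangent vector $\delta H_1$ has the form $\delta P_1P_1^T+P_1\delta P_1^T$, so the first frame can be matched.

Suppose frames $1,\dots,j$ have been matched. Adding $P_j\Psi$ to $\delta P_j$, with $\Psi$ skew-symmetric, leaves them unchanged. Together with the free choice of $\delta P_{j+1}$, it changes $\delta G_{j+1}^{ww}$ by

$$P_j(\Psi\bar\Lambda_j-\bar\Lambda_j\Psi)P_j^T+\delta P_{j+1}P_{j+1}^T+P_{j+1}\delta P_{j+1}^T. \tag{B.2}$$

We claim that (B.2) can be any symmetric matrix. Since $\bar\Lambda_j$ has distinct entries, the commutator ranges over all symmetric matrices with zero diagonal. So if a symmetric $T$ is orthogonal to every matrix (B.2), then $TP_{j+1}=0$ and $P_j^TTP_j$ is diagonal.

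Thus $T$ defines a bilinear form on $\mathbb R^h/\operatorname{range}P_{j+1}$, for which the $p$ columns of $P_j$ are pairwise orthogonal. This quotient has dimension at most $p-1$. Being general, the columns span it and satisfy a linear relation with all coefficients nonzero. Pairing the relation with each column shows that each column is also orthogonal to itself. Hence $T=0$. This proves the claim, and by induction $\mathcal D$ is a submersion.

Small neighborhoods of $V^+$ and $V^-$ therefore both cover a neighborhood of their common image. So every $V$ close enough to $V^+$ has a partner near $V^-$ with the same data and a different first block. ∎

## C Proof of Theorem 2

Part 1) was proved in Proposition 2.

**Proposition 4** *Part 2) of Theorem 2 holds.*

*Proof.* Let $\mathcal F(U,V,\sigma)=(X,Y)$ on the domain $\sigma>0$. Let $\mathcal Y$ be its image, a semialgebraic set, and put $d=\dim\mathcal Y$. The differential of $\mathcal F$ has rank $d$ almost everywhere. So the preimage of any semialgebraic set of dimension below $d$ is null.

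Let $\mathcal Y_0\subseteq\mathcal Y$ be the set of data on whose fiber $(UV)_{<k}$ is constant, and call that constant $\psi(y)$. Both $\mathcal Y_0$ and $\psi$ are semialgebraic. By Theorem 1, almost every parameter maps into $\mathcal Y_0$.

We use $C^1$ cell decomposition [18, Chapter 7]. It partitions $\mathcal Y$ into finitely many semialgebraic $C^1$ submanifolds, each inside or disjoint from $\mathcal Y_0$, with $\psi$ of class $C^1$ on those inside. Discard the closures of the cells of dimension below $d$, and the frontiers of the remaining cells. The discarded set has dimension below $d$.

For almost every parameter, then, $\mathcal Y$ coincides near $y=\mathcal F(U,V,\sigma)$ with a single cell inside $\mathcal Y_0$. Hence $\|\psi(y')-\psi(y)\|\le c\|y'-y\|$ for all $y'\in\mathcal Y$ near $y$, which is the required estimate. Changing $\sigma$ only rescales $Y$, so it holds for almost every $(U,V)$ and every $\sigma$. ∎

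**Proposition 5** *Part 3) of Theorem 2 holds, together with (a) and (b).*

*Proof. Step 1.* The example in part (i) of the proof of Proposition 1 shows that $G_1,\dots,G_{k_0}$ are generically a basis of the symmetric matrices. So $\gamma$ is invertible.

If a quadratic form $f$ vanishes on all $y_\ell$, then the quartic $f(\gamma(uu^T))$ vanishes at $n\ge\binom{r+3}{4}$ general points, and hence identically. So the computed forms are exactly those vanishing on the image of the matrices $uu^T$. In particular they include the $2\times2$ minors of $\gamma^{-1}(y)$.

Their gradients at $\gamma(uu^T)$ annihilate the tangent space $\gamma(u\odot\mathbb R^r)$. They have no larger common kernel, as the minors $Q_{11}Q_{ab}-Q_{1a}Q_{1b}$ show in a basis with $u=e_1$. Hence $\mathcal T_a=\gamma(u_a\odot\mathbb R^r)$.

Generically there is a basis, depending only on $U$, in which $u_a$ is a multiple of $e_a$ for $a\le r$ and $u_{r+1}=(1,\dots,1)^T$. In that basis

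$$\mathcal T_a\cap\mathcal T_b=\mathbb R\,\gamma(e_a\odot e_b),\qquad y_{r+1}=\sum_a\gamma(e_a\odot e_a)+\sum_{a<b}\gamma(2e_a\odot e_b).$$

This justifies the decomposition. The regression has a unique solution because the $u_\ell u_\ell^T$ span the symmetric matrices.

*Steps 2 and 3.* The map $G\mapsto CGC^T$ is known on a basis. Its adjoint sends $\xi\xi^T$ to $(C^T\xi)(C^T\xi)^T$. Taking $\xi=e_a$ and $\xi=e_1+e_a$ gives $C$ up to one global sign. Step 3 is correct by Lemma 1 and Fubini's theorem. All the matrices involved have polynomial size, and only linear algebra, characteristic polynomials and square roots are used.

*Signs in setting (a).* For adjacent voxels $\ell,\ell'$, the inner product of the corresponding rows of $\hat Z$ has sign $\Sigma_{\ell\ell}\Sigma_{\ell'\ell'}$. Propagating along a spanning tree gives $\pm\Sigma$.

*Signs in setting (b).* By (H1), the row space of $A$ contains a vector $a$ with no zero entry. Normalize it so that $\max_\ell|a_\ell|=1$. The trace $x=a^TZ$ is known from $X$. Put

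$$\zeta=Z(x_2e_1-x_1e_2)=Uw,\qquad w=V(x_2e_1-x_1e_2),$$

where $Z=UV$ is the original factorization. Then $a^T\zeta=0$. The vector $w$ is almost surely nonzero and depends only on $V$ and $a^TU$. Conditionally on these, $\zeta$ is an isotropic Gaussian vector in $a^\perp$.

Let $s$ be the diagonal of $\Sigma$, and let $*$ denote the entrywise product. From $\hat Z$ we can compute

$$\alpha=(s*a*\zeta)/\|a*\zeta\|,$$

which satisfies $s^T\alpha=0$. Let $z\in\mathbb Z^n$ not be a multiple of $s$. Then $z*s$ is a nonconstant integer vector, so $z*s*a$ is at distance at least $\kappa/2$ from the line $\mathbb Ra$. We have $\|a*\zeta\|\le\|\zeta\|$, and $\zeta/\|\zeta\|$ is uniform on the unit sphere of $a^\perp$. A coordinate of such a vector has density at most $\sqrt n/2$. Therefore

$$\Pr\big(|z^T\alpha|\le\varepsilon\big)\le2\sqrt n\,\varepsilon/\kappa. \tag{C.1}$$

For a positive integer $L$, consider the lattice of vectors $\big(z,\sum_\ell z_\ell\lfloor L\alpha_\ell\rfloor\big)$ with $z\in\mathbb Z^n$. The vector given by $z=s$ has length at most $2n$.

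The LLL algorithm [17] finds a nonzero lattice vector within a factor $2^{(n-1)/2}$ of the shortest, in time polynomial in $n$ and $\log L$. Its output thus has length at most $\rho=2^{n/2+1}n$, and satisfies $|z^T\alpha|\le2\sqrt n\,\rho/L$. By (C.1) and a union bound, this $z$ is a multiple of $s$ except with probability at most

$$(2\rho+1)^n\,\frac{4n\rho}{\kappa L}.$$

A choice of $L$ with $\log L=O(n^2+\log(1/(\kappa\delta)))$ makes this at most $\delta$. We obtain $\pm\Sigma$, and Step 4 returns $Z_{<k}$ and $\sigma$. ∎
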